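# EXACT LIMITS TO THE SPATIAL ADAPTIVITY OF PLUG-IN SMOOTHERS IN NORMAL REGRESSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A plug-in rule estimates a curve at a point by computing linear pilot statistics and letting them select a linear smoother. We determine how well such rules can follow an episode of unknown shape and unknown frequency $\omega\le n^\varepsilon$, where $\varepsilon\le\frac12$. The setting is regression with regular design, Normal errors and a known number $r$ of derivatives. The criterion is mean absolute error, uniformly over shapes. Write the best attainable rate as $(\omega\Lambda/n)^{r/(2r+1)}$, so that the rate of wavelet thresholding corresponds to $\Lambda=\log n$. For a fixed number $k$ of simultaneous pilots, $\Lambda$ equals $n^{2r\varepsilon/\{(2r+1)(k+1)\}}$ if the pilot weights are fixed, and $n^{2r\varepsilon/\{(2r+1)(k+1)+k\}}$ if they may be random, both up to logarithmic factors. If $k\to\infty$ possibly random pilots are spread over a fixed number $R$ of stages, each depending on its predecessors, then
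$$\log\Lambda\sim\max\Big\{\frac{r\varepsilon}{r+1}\Big(\frac Rk\Big)^R\log n,\ \log\log n\Big\}.$$
This gives, with its exact constant, the number of pilots needed for $\Lambda=(\log n)^{1+o(1)}$. The lower bounds allow arbitrary linear pilots and smoothers. They are attained by local polynomial estimators.

AMS SUBJECT CLASSIFICATION. Primary 62G08, Secondary 62G20, 62C20.

SHORT TITLE. Limits to plug-in smoothing.

## 1 Introduction

Pilot estimation is the traditional way to make a linear smoother respond to local features of a curve. A few linear functionals of the data are computed, and their values decide how much to smooth. Fan, Hall, Martin and Patil (1993) compared this approach with wavelet thresholding on curves with short episodes of high frequency,
$$f(x)=f_0(x)+\sum_j\gamma_j\{\omega_j(x-x_j)\},\tag{1.1}$$
where $\omega_j$ may grow with sample size $n$. For thresholding they obtained the mean square rate $(\omega_jn^{-1}\log n)^{2r/(2r+1)}$ at $x_j$. Their Theorem 4.2, stated for densities, removes the logarithm by means of a bandwidth computed from a pilot estimate of $f^{(r)}(x_j)$. It covers frequencies up to almost $n^{1/(2r+1)}$. However, the shapes $\gamma_j$ are held fixed, and the proof requires $f^{(r)}(x_j)$ to be of exact order $\omega_j^r$.

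In this paper we ask how much of that performance can be retained uniformly over shapes, if the pilots and the smoother are designed as well as possible. We work in Normal regression, with mean absolute error and frequencies $1\le\omega\le n^\varepsilon$, where $\varepsilon\le\frac12$. We measure performance by the factor $\Lambda$ that takes the place of $\log n$ in the rate.

It is known that no estimator has $\Lambda=o(\log n)$. We show that with a bounded number of pilots $\Lambda$ is at least a power of $n$, so that the comparison with wavelets is reversed. When the pilots are computed simultaneously we find the power exactly, for every number of pilots. It becomes strictly smaller when their weights may be drawn at random.

Iterating the pilot step helps much more. With a fixed number $R$ of stages, and random weights permitted, the number of pilots that is necessary and sufficient for $\Lambda=(\log n)^{1+o(1)}$ is asymptotic to
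$$k_n^*=R\Big\{\frac{r\varepsilon\log n}{(r+1)\log\log n}\Big\}^{1/R}.\tag{1.2}$$
The obstacle is that components of a curve at coarse scales can conceal finer ones from the pilots. Our lower bounds quantify this effect by a determinant inequality.

Section 2 treats a single stage of pilot estimation and Section 3 treats several stages. The proofs are in Section 4.

The necessity of the logarithm is due to Lepski (1990); see also Brown and Low (1996). Lepski and Spokoiny (1997) attain the logarithmic rate by comparing a growing number of kernel estimators. Brown, Low and Zhao (1997) showed that asymptotics for a fixed curve can overstate the accuracy of adaptive kernel methods. The choice of pilots has been studied by Hall (1993) and Brockmann, Gasser and Herrmann (1993), and Loader (1999) showed how particular plug-in rules miss features of a curve. None of these works bounds the performance of all rules with a given number of pilots.

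The closest work of that kind known to us concerns sparse recovery. Indyk, Price and Woodruff (2011) and Price and Woodruff (2013) showed that, for fixed $R$, locating one dominant coordinate among $N$ in $R$ rounds takes of order $(\log N)^{1/R}$ linear measurements. Their lower bound, like ours, involves the product of the sizes of the rounds. Here there are only $N\asymp\log n$ resolution levels, so (1.2) is exponentially larger than their bound and needs a different argument. Our search over levels adapts the compressive binary search of Davenport and Arias-Castro (2012), and detection by random multipliers goes back at least to Alon, Matias and Szegedy (1999). That random linear information can outperform fixed information is known in approximation theory (Mathé 1991).

## 2 Rules with a single stage of pilot estimation

**2.1 The model and the class of rules.** We observe $Y_i=f(i/n)+\sigma e_i$, $1\le i\le n$, where the $e_i$ are independent standard Normal. The aim is to estimate $f(x_0)$ at $x_0=\frac12$. The integer $r\ge1$ and the constants $\sigma,B>0$ and $0<\varepsilon\le\frac12$ are fixed and known. Let $\mathcal F(\omega)$ be the class of $r$ times differentiable functions on $[0,1]$ with
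$$\|f\|_\infty\le B,\qquad\|f^{(r)}\|_\infty\le B\omega^r.$$
For suitable $B$, this class contains the curves (1.1) whose highest frequency is $\omega$. When $\varepsilon\le1/(2r+1)$, every curve used in our lower bounds is a single episode $\gamma\{\omega(x-x_0)\}$, with $\gamma$ supported in $[-1,1]$ and $\|\gamma\|_\infty,\|\gamma^{(r)}\|_\infty\le B$.

A *plug-in rule with $k$ pilots and $R$ stages* has nonrandom stage sizes $t_1,\dots,t_R$, with sum at most $k$. It may use a random element $U$ that is independent of the data. At stage $i$ it computes $t_i$ statistics $\sum_lw_lY_l$, whose weights are measurable functions of $U$ and the pilots of earlier stages. Its estimate is
$$\hat f=w_0+\sum_{l=1}^nw_lY_l,\tag{2.1}$$
where $w_0,\dots,w_n$ are measurable functions of $U$ and all the pilots. Thus the pilots may select a bandwidth, a kernel, a polynomial degree or a primary resolution level. Through $w_0$, the class also contains every function of the pilots, such as a sum of thresholded wavelet coefficients.

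The *penalty* of a rule is the least $\Lambda$ such that
$$E_f|\hat f-f(x_0)|\le(\omega\Lambda/n)^{r/(2r+1)}\quad\text{for all }1\le\omega\le n^\varepsilon\text{ and }f\in\mathcal F(\omega).\tag{2.2}$$
Let $\Lambda_n(k,R)$ be the infimum of the penalty over rules with $k$ pilots and $R$ stages. Let $\Lambda_n^0(k)$ be the infimum over one-stage rules whose $k$ pilots have nonrandom weights.

**2.2 Local polynomial estimators.** Put
$$\kappa=\frac1{2r+1},\qquad\rho=1-\kappa,\qquad\beta=r+\tfrac12,\qquad L=\lfloor\rho\varepsilon\log_2n\rfloor,\qquad J_\omega=\rho\log_2\omega.$$
Then $\beta\kappa=\frac12$, $r\kappa=\rho/2$ and $0\le J_\omega\le L+1$.

For each *level* $j=0,\dots,L$, put $h_j=n^{-\kappa}2^{-j-2}$. Let $\hat f_j$ be the value at $x_0$ of the least squares polynomial of degree $r-1$ fitted on $|i/n-x_0|\le h_j$. Its variance is $O\{(nh_j)^{-1}\}$, and its bias on $\mathcal F(\omega)$ is $O(\omega^rh_j^r)$; see Tsybakov (2009, Section 1.6). Hence $J_\omega$ is the level that one would use if $\omega$ were known.

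Let $T_j$ and $\mu$ denote $\hat f_j$ and $f(x_0)$ divided by $C_0n^{-\rho/2}$. If the constant $C_0$ is large enough then
$$\operatorname{var}T_j\le2^j,\qquad|ET_j-\mu|\le2^{\beta J_\omega-rj},\tag{2.3}$$
and, for $1\le j\le L$,
$$Z_j\equiv2^{-j/2}(T_j-T_{j-1})=\theta_j+\xi_j,\qquad|\theta_j|\le2^{\beta(J_\omega-j)}.\tag{2.4}$$
Here the $\xi_j$ are independent centred Normal variables with variance at most 1. Independence holds because the windows are nested, so that the Gauss–Markov theorem gives $\operatorname{cov}(T_j,T_{j'})=\operatorname{var}T_j$ for $j<j'$.

For real $J\ge0$, the subscript $J$ on $T$ or $\hat f$ means $\min(\lfloor J\rfloor,L)$. Each of our rules selects a level $\hat J$ and reports $\hat f_{\hat J}$.

**2.3 Pilots with fixed weights.** Take $u=(L+1)/(k+1)$ and $J_s=\rho u+su$ for $0\le s\le k$. Use the $k$ pilots $2^{-J_s/2}(T_{J_s}-T_{J_{s-1}})$. Let $\hat J$ be the largest $J_s$ whose pilot exceeds $u$ in absolute value, or $J_0$ if there is none. This is a version of Lepski's method on a coarse grid. Our first theorem shows that no choice of $k$ fixed pilots does essentially better.

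**Theorem 2.1.** *In the model of subsection 2.1, fix $k\ge0$ and put $\alpha=2r\varepsilon/\{(2r+1)(k+1)\}$. There are constants $c,C>0$ such that, for all large $n$,*
$$c\,n^\alpha\le\Lambda_n^0(k)\le Cn^\alpha(\log n)^6.$$

**2.4 Pilots with random weights.** Given numbers $c_j\ge0$ with $\sum c_j^2\le1$, define
$$P=\Big|\sum_{j=1}^Lg_jc_jZ_j\Big|,\tag{2.5}$$
where the $g_j$ are independent and uniform on $[-1,1]$, and are drawn afresh for each pilot.

A *cell* is an interval $(x-\kappa u,x+u]$. Its pilot is (2.5) with $c_j=(2u)^{-1}\min\{1,2^{\beta(j-x)}\}$ for levels in the cell, and $c_j=0$ for other levels. The cell *proposes* the level
$$x+u\ \text{ if }P>2u\,2^{u/2},\qquad x\ \text{ if }2u<P\le2u\,2^{u/2},\qquad0\ \text{ if }P\le2u.$$
Take $u=(L+1)/(k+1+\kappa k)$, and divide $(\rho u,L+1-\kappa u]$ into $k$ cells. Let $\hat J$ be the largest of $\rho u$ and the $k$ proposals, truncated at $L$.

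**Theorem 2.2.** *In the model of subsection 2.1, fix $k\ge0$ and put $\alpha=2r\varepsilon/\{(2r+1)(k+1)+k\}$. There are constants $c,C>0$ such that, for all large $n$,*
$$c\,n^\alpha\le\Lambda_n(k,1)\le Cn^\alpha(\log n)^6.$$

For example, take $r=2$, which corresponds to local linear smoothing, and $\varepsilon=\frac15$. Up to logarithms, the best penalty with one pilot is $n^{2/25}$ for fixed weights and $n^{4/55}$ for random weights.

The two exponents have the following informal explanation. A penalty of $2^u$ allows one bandwidth to serve a range of $J_\omega$ of length $u$. A curve can be hidden from fixed pilots by placing it near their null space, and so each of them adds only one further range of that length. A random pilot cannot be evaded in this way, and a very large value of it shows that the curve is rougher than its location alone would suggest. That extra information is worth $\kappa u$ levels.

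## 3 Rules with several stages

**3.1 Construction.** The *block pilot* of an interval is (2.5) with $c_j=N^{-1/2}$ on the $N$ levels $1\le j\le L$ that the interval contains, and $c_j=0$ elsewhere. It is zero if $N=0$.

A *search* with branching number $p$ and threshold $z$ starts from a window of the form $(0,\ell]$. At each stage it divides the current window into $p$ equal intervals and computes their block pilots. The new window is the last interval with $P>2z$, or the first interval if there is none.

Fix $0<\eta<\frac12$, and put
$$t=\lfloor k/R\rfloor,\qquad p=\lfloor(1-2\eta)t\rfloor,\qquad q=\lfloor\eta t\rfloor,$$
$$u=\max\Big\{\log_2L,\frac L{(1+\kappa)p^R}\Big\},\qquad d=(1+\kappa)u,\qquad w=(2/\eta)^Rd,\qquad\lambda=(uL)^{1/2}.$$
We run two searches in parallel.

1. The *main search* starts from $(0,dp^R]$, with branching number $p$ and threshold $u$. After $R-1$ stages it reaches a window $(y,y+pd]$. At stage $R$ this window is divided into $p$ cells. Let $\hat J_1$ be the largest of $y$ and their proposals.

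2. The *guard search* starts from $(0,wq^R]$ and runs for $R$ stages, with branching number $q$ and threshold $\lambda$. At stage $R$ we also compute the block pilots of those intervals $((i-1)w,iw]$, $i\ge1$, that meet $(y-w,y+pd]$. Let $\hat J_2$ be the largest right endpoint among the final guard window and those extra intervals for which $P>2\lambda$.

Finally, put $\hat J=\min(\hat J_1,\hat J_2,L)$. The main search supplies the accuracy, and the guard limits the damage from its rare false alarms. No stage uses more than $p+q+\eta t/2+3$ pilots, which is at most $t$ when $k$ is large.

**3.2 Asymptotic theory.** As $\eta\to0$, these rules attain the optimal constant.

**Theorem 3.1.** *In the model of subsection 2.1, fix $R\ge1$ and let $k=k_n\to\infty$ at any rate. Then*
$$\log\Lambda_n(k,R)\sim\max\Big\{\frac{r\varepsilon}{r+1}\Big(\frac Rk\Big)^R\log n,\ \log\log n\Big\}.\tag{3.1}$$
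*Furthermore, let $k_n^*$ be given by (1.2), and fix $0<\delta<1$. For all large $n$,*
$$\Lambda_n(k,R)\ge(\log n)^{1+\delta}\quad\text{if }k\le(1-\delta)k_n^*,$$
$$\Lambda_n(k,R)\le C\log n\,(\log\log n)^6\quad\text{if }k\ge(1+\delta)k_n^*.$$

The quantity $\Lambda_n(k,R)$ is nonincreasing in $k$, and $k_n$ may diverge arbitrarily slowly. It follows that a bounded number of pilots incurs a polynomial penalty, however they are arranged in stages.

**3.3 Squared error, and the scope of the results.** All the lower bounds remain valid if root mean squared error is used in (2.2). So does the upper bound in Theorem 2.1. The other upper bounds hold for that loss with $2k$ pilots in place of $k$: each statistic (2.5) is replaced by the larger of two versions with independent multipliers. The proofs below cover this case.

We do not determine the exact constants for randomised rules under squared error, nor the exact exponent for fixed $k$ when $R\ge2$. Nor do we claim that the factors $(\log n)^6$ and $(\log\log n)^6$ are needed. Our bounds concern regression and are uniform over shapes, so they do not contradict the fixed-shape density result of Fan et al. (1993).

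## 4 Proofs

Throughout, $n$ is large. The positive constants $c$ and $C$ may change from line to line. They depend only on $r,B,\sigma,\varepsilon,R,\eta$ and, when it is fixed, $k$.

**4.1 Upper bounds.** Write $\|\cdot\|_\nu$ for the $L_\nu$ norm. Take $\nu=1$ for the rules as described, and $\nu=2$ for the duplicated rules of subsection 3.3. Put $J^*=J_\omega+\rho u$. By (2.3) and (2.4),
$$\sum_{j>J_\omega-\kappa u}2^{j/2}|\theta_j|\le C2^{J^*/2},\qquad\|T_J-\mu\|_2\le C2^{J^*/2},\tag{4.1}$$
the latter for all $J\ge0$ with $J_\omega-\kappa u\le J\le J^*$. For each rule we shall prove that
$$\|T_{\hat J}-\mu\|_\nu\le Cu^22^{J^*/2}.\tag{4.2}$$
Since $2^{J^*/2}=(\omega2^u)^{\rho/2}$ and $4/\rho\le6$, the penalty is then at most $Cu^62^u$.

*Proof of the upper bound in Theorem 2.1.* Let $J'$ be the last grid point not exceeding $J^*$. Then $J'\ge J_\omega-\kappa u$, because the mesh is $u$ and $J_k=L+1-\kappa u$. So (4.1) applies to $T_{J'}$. If $\hat J\le J'$ then $|T_{\hat J}-T_{J'}|\le ku2^{J^*/2}$.

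By (4.1), each pilot with $J_s>J^*$ has bounded mean and variance. Hence $\Pr(\hat J>J')\le Ce^{-cu^2}$. Since $u\asymp\log n$ and $\|T_j-\mu\|_4\le n^C$, this event makes a negligible contribution. This proves (4.2) with $\nu=2$. □

For the other two rules we use a lemma.

**Lemma 4.1.** *Suppose that $E\,16^{\hat J-J^*}\le C$, and that for each level $1\le j\le\min(L,J_\omega-\kappa u)$,*
$$\|Z_j1\{\hat J<j\}\|_\nu\le Cu^22^{u/2}\,2^{(J_\omega-\kappa u-j)/4}.\tag{4.3}$$
*Then (4.2) holds.*

*Proof.* Apply Minkowski's inequality to
$$T_{\hat J}-T_{J^*}=\sum_{j=1}^L2^{j/2}Z_j\big(1\{j\le\hat J\}-1\{j\le J^*\}\big).$$
By (4.3), the levels $j\le J_\omega-\kappa u$ contribute at most $Cu^22^{(J_\omega-\kappa u+u)/2}=Cu^22^{J^*/2}$. By (4.1), the levels $J_\omega-\kappa u<j\le J^*$ contribute at most $C2^{J^*/2}$. For $j>J^*$,
$$\|Z_j1\{\hat J\ge j\}\|_2\le\|Z_j\|_4\Pr(\hat J\ge j)^{1/4}\le C2^{J^*-j},$$
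so these levels also contribute at most $C2^{J^*/2}$. Now use (4.1) for $T_{J^*}$. □

We may suppose that multipliers are drawn in advance for every pilot that the rule could use. Let $\zeta$ be the maximum of $|\sum g_jc_j\xi_j|$ over all of them. Each level belongs to boundedly many of the possible intervals, so
$$\Pr(\zeta>z)\le CLe^{-z^2/2}.\tag{4.4}$$
Conditioning on $Z$ and on all multipliers other than those of level $j$ gives $\Pr(P\le z\mid Z)\le\{z/(c_j|Z_j|)\}^\nu$. Therefore each possible pilot satisfies
$$P\le\sum_jc_j|\theta_j|+\zeta,\qquad\|Z_j1\{P\le z\}\|_\nu\le z/c_j.\tag{4.5}$$

A cell contains at most $2u$ levels, so its pilot satisfies $P\le2^{\beta(J_\omega-x)}+\zeta$. Suppose that $\zeta\le u$. Then $P>2u$ implies $x\le J_\omega$, and $P>2u2^{u/2}$ implies $x+\kappa u\le J_\omega$. Thus
$$\text{every proposal is at most }J^*\text{ when }\zeta\le u.\tag{4.6}$$
Within the cell, $c_j\ge(2u)^{-1}2^{-u/2}$ for $j\le x$, and $c_j=(2u)^{-1}$ for $j>x$. So (4.5) gives, for each level $j$ of the cell,
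$$\|Z_j1\{\text{the cell's proposal is less than }j\}\|_\nu\le4u^22^{u/2}.\tag{4.7}$$

*Proof of the upper bound in Theorem 2.2.* Each level in $(\rho u,J_\omega-\kappa u]$ lies in a cell, so (4.7) gives (4.3). By (4.4) and (4.6), $E16^{\hat J-J^*}\le1+CL16^Le^{-u^2/2}$. This is bounded, since $u\asymp L$. Lemma 4.1 completes the proof. □

*Proof of the upper bounds in Theorem 3.1.* Both initial windows contain $(0,L]$. An interval whose left endpoint is at least $J_\omega$ has block pilot at most $2+\zeta$. Hence, in a search with threshold $z\ge\max(2,\zeta)$, the left endpoint of the window never exceeds $J_\omega$.

With (4.6), this shows that $\hat J_1\le J^*$ if $\zeta\le u$. Likewise $\hat J_2\le J_\omega+w$ if $\zeta\le\lambda$. Since $w\le Cu$ and $L\le2^u$, (4.4) gives
$$E16^{\hat J-J^*}\le1+16^w\Pr(\zeta>u)+16^L\Pr(\zeta>\lambda)\le C.$$

We turn to (4.3). A level $j$ can finish to the right of the window only if one of the at most $R$ search intervals containing it has $P\le2z$. By (4.5),
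$$\|Z_j1\{j\text{ lies to the right of the final window}\}\|_\nu\le2RzL^{1/2}.\tag{4.8}$$
Together with (4.7), this yields $\|Z_j1\{\hat J_1<j\}\|_\nu\le Cu^22^{u/2}$.

It remains to treat $\hat J_2$. If $j\le J_\omega-w$, apply (4.8) to the guard search. The resulting bound is $Cu^{1/2}2^u$, which suffices because $(J_\omega-\kappa u-j)/4\ge u/2$.

If $j>J_\omega-w$, then $\hat J_2<j$ implies one of three events:

* $\zeta>u$. This contributes at most $C2^{\beta w}\Pr(\zeta>u)^{1/4}\le C$.
* $j>y+pd$. By (4.8), this contributes at most $CuL^{1/2}$.
* The interval $((i-1)w,iw]$ containing $j$ has $P\le2\lambda$. By (4.5), this contributes at most $2\lambda(w+1)^{1/2}\le CuL^{1/2}$.

Indeed, if the first two events fail then $y\le J_\omega$ and $j\in(y-w,y+pd]$, so the interval containing $j$ was examined. This proves (4.3), and the penalty is at most $Cu^62^u$.

Since $\rho/(1+\kappa)=r/(r+1)$, letting $\eta\to0$ gives the upper bound in (3.1). If $k\ge(1+\delta)k_n^*$, choose $\eta$ with $(1-2\eta)(1+\delta)>1$. Then $u=\log_2L$ for large $n$, which gives the last assertion of the theorem. □

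**4.2 Lower bounds.** Fix a rule with finite penalty $\Lambda$. We first pass to a sequence model. From now on $Z=\theta+\xi$, where $\theta\in\mathbb R^L$ is a parameter and $\xi\sim N(0,I)$.

Let $g$ be smooth and supported in $[-1,1]$, with $g(0)=\|g\|_\infty=1$. Put
$$f_\theta(x)=\sigma\sum_{j=1}^L\theta_j\phi_j(x),\qquad\phi_j(x)=c_0(nh_j)^{-1/2}g\{(x-x_0)/h_j\}.$$
The $n\times L$ matrix $G=(\phi_j(i/n))$ satisfies $|(G^TG)_{jj'}|\le Cc_0^22^{-|j-j'|/2}$. For small $c_0$ its norm is therefore at most 1. The data under $f_\theta$ may then be written as $\sigma(GZ+e')$, where $e'\sim N(0,I-GG^T)$ is independent of $Z$. Absorb $e'$ into $U$. The pilots become linear statistics of $Z$, and the estimate becomes affine in $Z$.

Define
$$\tau(\theta)=\sum_j2^{j/2}\theta_j,\qquad S(\theta)=\sum_j2^{\beta j}|\theta_j|,\qquad S_0(\theta)=\sum_j2^{j/2}|\theta_j|,$$
and let $\Theta=\{S\le2^{\beta L},\ S_0\le2^L\}$. We have
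$$f_\theta(x_0)=2\sigma c_0n^{-\rho/2}\tau,\qquad\|f_\theta\|_\infty\le2\sigma c_0n^{-\rho/2}S_0,\qquad\|f_\theta^{(r)}\|_\infty\le Cc_0S.$$
Also $2^L\le n^{\rho/2}$, because $\varepsilon\le\frac12$. So for small $c_0$ and $\theta\in\Theta$, the curve $f_\theta$ lies in $\mathcal F(\omega)$ with $\omega^r=\max(1,S)\le n^{r\varepsilon}$.

After rescaling, the rule gives an estimate $\hat\tau=a_0+a^TZ$, whose coefficients are functions of $U$ and the pilots, such that
$$E_\theta|\hat\tau-\tau(\theta)|\le C\Lambda^{\rho/2}\{1+S(\theta)\}^\kappa\quad\text{for }\theta\in\Theta.\tag{4.9}$$

The usual two-point argument (Lepski 1990; Brown and Low 1996) now gives
$$\Lambda\ge cL.\tag{4.10}$$
To see this, let $\theta$ have the single nonzero entry $z=(L/8)^{1/2}$, at $j=\lfloor L/2\rfloor$, and put $F=\{\hat\tau>2^{j/2}z/2\}$. If $\Pr_\theta(F)\le\frac12$, then (4.9) at $\theta$ gives $z^\rho\le C\Lambda^{\rho/2}$. Otherwise $\Pr_0(F)\ge e^{-z^2}/4$ by the Cauchy–Schwarz inequality, and (4.9) at $0$ gives $\Lambda\ge e^{cL}$.

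Let $V_i\subset\mathbb R^L$ be the span of the pilot vectors of the first $i$ stages, with $V_0=\{0\}$. Let $\mathcal G_i$ be the $\sigma$-field generated by $U$ and those pilots. Note that $V_{i+1}$ is $\mathcal G_i$-measurable.

Under a Normal prior, the conditional law of $(\theta,\xi)$ given $\mathcal G_i$ is the Normal law that would apply if the realised pilot vectors had been fixed in advance. This follows by induction on $i$, since the vectors of each stage are constants given the preceding stages. In particular, $\hat\tau-\tau$ is conditionally Normal given $\mathcal G_R$.

**Lemma 4.2.** *Let $\theta$ have a centred Normal prior with $ES\le C2^{\beta J}$ and $ES_0=o(2^L)$. Suppose that*
$$\operatorname{var}(\hat\tau-\tau\mid\mathcal G_R)\ge c2^{J+\rho u}$$
*with probability at least a constant $\pi>0$. There is a constant $C_1$, depending only on $C$ and $\pi$, such that $0\le J\le L-C_1$ implies $\Lambda\ge c'2^u$ for a constant $c'>0$.*

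*Proof.* A Normal variable exceeds half its standard deviation in absolute value with probability at least $0.6$. By Markov's inequality, $\Pr(\theta\notin\Theta)\le\pi/10$ when $C_1$ is large. Hence $E[|\hat\tau-\tau|1\{\theta\in\Theta\}]\ge c2^{(J+\rho u)/2}$. By (4.9) and Jensen's inequality, the left side is at most $C\Lambda^{\rho/2}2^{J/2}$. □

For a diagonal matrix $D\ge I$, let $Q_D$ denote the joint law under the prior $\theta\sim N(0,D-I)$. Put
$$\|b\|_D^2=\sum_jD_jb(j)^2,\qquad\mathcal R_D(b)=\sum_j\big[b(j)^2+(D_j-1)\{b(j)-2^{j/2}\}^2\big].$$
These are the variances of $b^TZ$ and $b^TZ-\tau$ under $Q_D$. Consequently, under $Q_D$,
$$\operatorname{var}(\hat\tau-\tau\mid\mathcal G_R)=\min_{b\in V_R}\mathcal R_D(a+b).\tag{4.11}$$

*Proof of the lower bound in Theorem 2.1.* Here $V=V_1$ is nonrandom and has dimension at most $k$. Let $\Pi$ be the orthogonal projection on $V$. Put $u=\lfloor(L-C_1-1)/(k+1)\rfloor$ and $j_s=\lceil\rho u\rceil+(s-1)u$ for $0\le s\le k+1$. Let $D^s-I$ have entry $2^{(s-s'+1)u}$ at $j_{s'}$ for $1\le s'\le s$, and zeros elsewhere. In particular, $D^0=I$.

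We claim that for every vector $a$ there is an $s$ with
$$\min_{b\in V}\mathcal R_{D^s}(a+b)\ge\{4(k+1)\}^{-2}2^{j_s+u}.\tag{4.12}$$
If not, let $a^s\in a+V$ be the minimiser for each $s$. Then
$$\big|2^{-j_{s'}/2}a^s(j_{s'})-1\{s'\le s\}\big|<\{4(k+1)\}^{-1}\quad\text{for }1\le s'\le k+1.$$
The $k+1$ differences $a^s-a^{s-1}$ lie in $V$. Their rescaled coordinates at $j_1,\dots,j_{k+1}$ form a strictly diagonally dominant matrix, which contradicts $\dim V\le k$. This proves the claim. Hence, for some fixed $s$, the rule's vector $a$ satisfies (4.12) with probability at least $1/(k+2)$ when $\theta=0$.

As prior, take the law of $\theta\sim N(0,D^s-I)$ conditioned on $\Pi(\theta+\xi')=0$, where $\xi'$ is an independent copy of $\xi$. This prior is centred Normal, with covariance at most $D^s-I$. Under the conditioning $\Pi\theta=-\Pi\xi'$, so the covariance of $\Pi Z$ on $V$ lies between $I$ and $2I$. The density of $\Pi Z$ is therefore at least $2^{-k/2}$ times its density when $\theta=0$. So (4.12) still has probability bounded below.

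Under this prior the conditional variance of $\hat\tau-\tau$ is
$$\min_{b,b'\in V}\Big[\|a+b\|_I^2+\|b'\|_I^2+\sum_j(D_j^s-1)\{(a+b+b')(j)-2^{j/2}\}^2\Big]\ge\tfrac12\min_{b\in V}\mathcal R_{D^s}(a+b).$$
Take $J=j_s+\kappa u$, which lies in $[0,L-C_1]$. Then $J+\rho u=j_s+u$ and $ES\le C2^{\beta J}$. Also $ES_0\le C2^{(j_s+u)/2}\le C2^{(1+\rho)L/2}=o(2^L)$. Lemma 4.2 gives $\Lambda\ge c2^u$, as required. □

When the pilots are random, the prior cannot be fitted to them. We conceal fine levels behind coarse ones instead.

Write $I_{\mathcal J}$ for the diagonal indicator matrix of a set $\mathcal J$ of levels. For a subspace $V$ with basis the rows of $A$, and for $D'\ge D$, define
$$\Gamma_j(V,D)=\sup\{b(j)^2:b\in V,\ \|b\|_D\le1\},\qquad\Delta(V;D',D)=\frac{\det(AD'A^T)}{\det(ADA^T)},$$
with $\Delta=1$ if $V=\{0\}$. The ratio $\Delta$ is increasing in $D'$ and multiplicative along increasing chains of matrices. The formula for a rank one update gives
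$$\Delta(V;D+vI_{\{j\}},D)=1+v\Gamma_j(V,D).\tag{4.13}$$
By the description of the conditional laws above, the likelihood ratio of $Q_{D'}$ to $Q_D$ on $\mathcal G_i$ is a ratio of centred Normal densities. Their covariances are $AD'A^T$ and $ADA^T$, where the rows of $A$ form a basis of $V_i$. The exponential factor in this ratio is at least 1, so
$$dQ_{D'}/dQ_D\ge\Delta(V_i;D',D)^{-1/2}\quad\text{on }\mathcal G_i.\tag{4.14}$$

Consider a nonrandom $D$, a nonrandom interval of levels $\mathcal J=(y,y+\ell]\subset(0,L]$, and an event $F\in\mathcal G_i$ with $Q_D(F)\ge c$. Call $(D,\mathcal J,F)$ a *blind window of depth $H$ after stage $i$* if
$$D_j=1\text{ for }j>y,\qquad\sum_j2^{j/2}(D_j-1)^{1/2}\le2^{y/2},\qquad\sum_{j\in\mathcal J}\Gamma_j(V_i,D)\le2^{-H}\text{ on }F.\tag{4.15}$$
For $i=0$, the choices $D=I$, $y=0$ and the sure event give a blind window of any depth.

For a blind window, and $D\le D'\le D+2^HI_{\mathcal J}$, we have on $F$
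$$\Delta(V_i;D',D)\le e,\qquad\Delta(V_{i+1};D',D)\le e(1+2^H)^{t_{i+1}}.\tag{4.16}$$
To verify this, extend a $\|\cdot\|_D$-orthonormal basis of $V_i$ to one of $V_{i+1}$. Hadamard's inequality bounds $\Delta$ by the product of $1+2^H\sum_{j\in\mathcal J}b(j)^2$ over the basis vectors $b$. Over the basis of $V_i$ we have $\sum_bb(j)^2=\Gamma_j(V_i,D)$, so those factors have product at most $e$. Each remaining factor is at most $1+2^H$.

The next lemma deals with the last stage. Fix an integer $m\ge3$, and let $u\to\infty$. Let $(D,\mathcal J,F)$ be a blind window of depth $mu$ after stage $R-1$. Put $\bar d=\lceil(1+\kappa)u\rceil$, and suppose that the levels
$$j_s=y+\lceil\rho u\rceil+(s-1)\bar d,\qquad1\le s\le M,$$
all lie in $\mathcal J$. Define
$$D^s=D+\sum_{s'<s}2^{u\min(s-s'+1,\,m)}I_{\{j_{s'}\}}.$$
Call $s$ *visible* if $\Gamma_{j_s}(V_R,D^s)>4m2^{-u}$. This event belongs to $\mathcal G_{R-1}$.

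**Lemma 4.3.** *(i) If $M\le m$, at most $\dim V_R$ indices are visible.*

*(ii) If $t_R\ge1$, then on $F$ at most $t_R(m+1)/(m-1)$ indices are visible.*

*(iii) Suppose that $Q_D(F,\ s\text{ is not visible})\ge c$ for some $s$, and that $j_M+\kappa u\le L-C_1$ for a large enough constant $C_1$. Then $\Lambda\ge c'2^u$.*

*Proof.* For each visible $q$, choose $b_q\in V_R$ with $b_q(j_q)=1$ and $\|b_q\|_{D^q}^2<2^u/(4m)$. Fix a visible $s$, and let $\mathcal W$ be the set of visible indices in $(s-m,s]$. Consider the matrix
$$K_{qq'}=2^{(q-q')u/2}b_q(j_{q'}),\qquad q,q'\in\mathcal W.$$
Its diagonal entries equal 1. The squares of the other entries in row $q$ sum to at most $2^{-u}\|b_q\|_{D^q}^2<1/(4m)$. Hence $\|K-I\|<\frac12$ and $\|K^{-1}\|\le2$. In particular, the $b_q$ with $q\in\mathcal W$ are linearly independent. Taking $s$ to be the largest visible index proves (i).

For (ii), put
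$$b=\sum_{q\in\mathcal W}(K^{-1})_{sq}2^{(q-s)u/2}b_q.$$
Then $b(j_s)=1$, and $b(j_q)=0$ for the other $q\in\mathcal W$. Define a norm by
$$\|v\|_*^2=\|v\|_D^2+2^{mu}\sum_{s'\le s-m}v(j_{s'})^2.$$
For $q\in\mathcal W$ and $s'\le s-m$ we have $\min(q-s'+1,m)\ge m+q-s$. Therefore
$$2^{(q-s)u}\|b_q\|_*^2\le\|b_q\|_{D^q}^2<2^u/(4m).$$
Since $\sum_q|(K^{-1})_{sq}|\le2m^{1/2}$, it follows that $\|b\|_*^2\le2^u$.

Now add $2^{mu}$ to $D$ at the visible levels, one at a time and in increasing order. When $j_s$ is reached, the vector $b$ shows that $\Gamma_{j_s}\ge2^{-u}$ for the current matrix. By (4.13), each step multiplies the determinant by at least $2^{(m-1)u}$. By (4.16), the total factor on $F$ is at most $e(1+2^{mu})^{t_R}\le2^{(m+1)ut_R}$. This proves (ii).

For (iii), write $j=j_s$ and $D'=D^s+2^uI_{\{j\}}$. We claim that, if $s$ is not visible, at least one of the following holds:
$$\min_{b\in V_R}\mathcal R_{D^s}(a+b)\ge\frac{2^j}{64m},\qquad\min_{b\in V_R}\mathcal R_{D'}(a+b)\ge\frac{2^{j+u}}{64m}.\tag{4.17}$$
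Suppose that both fail, with minimisers $a',a''\in a+V_R$. Then $|a'(j)|<2^{j/2}/8$ and $|a''(j)-2^{j/2}|<2^{j/2}/8$. So $b=a''-a'\in V_R$ has $b(j)^2>9\cdot2^j/16$. On the other hand,
$$\|b\|_{D^s}^2\le2\mathcal R_{D^s}(a')+2\mathcal R_{D^s}(a'')\le2^{j+u}/(16m).$$
Hence $\Gamma_j(V_R,D^s)>9m2^{-u}$ and $s$ is visible. This proves the claim.

By (4.14) and (4.16), the event in (iii) has probability bounded below under $Q_{D^s}$. On that event, (4.13) and (4.14) give $dQ_{D'}/dQ_{D^s}\ge(1+4m)^{-1/2}$ on $\mathcal G_R$. Thus either the first inequality in (4.17) has $Q_{D^s}$-probability bounded below, or the second has $Q_{D'}$-probability bounded below.

In view of (4.11), we apply Lemma 4.2, with $J=j-\rho u$ in the first case and $J=j+\kappa u$ in the second. It remains to check the moment conditions. Under $Q_{D^s}$, by (4.15) and since $0\le y\le j-\rho u$,
$$ES\le2^{\beta y}+\sum_{i\ge1}2^{\beta\{j-i\bar d+(i+1)\kappa u\}}\le C2^{\beta(j-\rho u)}.$$
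Under $Q_{D'}$ there is one further term, $2^{\beta(j+\kappa u)}$. Under either prior,
$$ES_0\le2^{y/2}+\sum_{i\ge0}2^{\{j-i\bar d+(i+1)u\}/2}\le C2^{(j+u)/2}\le C2^{(1+\rho)L/2}=o(2^L),$$
because $u\le j+\kappa u\le L$. □

*Proof of the lower bound in Theorem 2.2.* Use the initial blind window $(0,L]$, with $M=k+1$, $m=k+3$ and
$$u=(L-C_1-k-1)/(k+1+\kappa k).$$
Then $j_M+\kappa u\le L-C_1$. By Lemma 4.3(i), some index always fails to be visible. Hence a fixed index fails with probability at least $1/(k+1)$. Lemma 4.3(iii) gives $\Lambda\ge c2^u$, as required. □

*Proof of the lower bounds in Theorem 3.1.* Fix $m\ge3$ and put $\eta=1/m$. Add $\lceil\eta k\rceil$ unused pilots to every stage. Then each $t_i\to\infty$, and $\sum t_i\le(1+R\eta)k+R$. Put
$$M_i=\lceil(1+4\eta)t_i\rceil,\qquad u=\frac{(1-\eta)L}{1+\kappa}\Big\{\frac R{(1+4\eta)(1+R\eta)k}\Big\}^R.$$
We shall prove that $\Lambda\ge c2^u$. By (4.10), we may assume that $u\ge\log_2L$.

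Define depths and lengths backwards, starting from $H_{R-1}=mu$ and $\ell_{R-1}=M_R\bar d$, by
$$H_{i-1}=m\{H_i+\log_2(6L)\},\qquad\ell_{i-1}=M_i(\ell_i+\lceil H_{i-1}\rceil+6).$$
Each $H_i$ is $O(u)$, and hence $o(\ell_{R-1})$. So $\ell_0\sim(1+\kappa)u\prod M_i$. The inequality of arithmetic and geometric means now gives $\ell_0\le(1-\eta/2)L$.

We show by induction that, for $0\le i\le R-1$, there is a blind window of length $\ell_i$ and depth $H_i$ after stage $i$. The case $i=0$ is clear. Let $(D,\mathcal J,F)$ be the window after stage $i-1$, and write $H=H_{i-1}$.

Divide $\mathcal J$ into blocks $\mathcal B_1,\dots,\mathcal B_{M_i}$ of length $\ell_i$, in increasing order, each preceded by a gap of $\lceil H\rceil+6$ levels. Put
$$D^{(s)}=D+2^HI_{\mathcal B_1\cup\dots\cup\mathcal B_s},\qquad X_s=\Delta(V_i;D^{(s)},D^{(s-1)}).$$
Each $X_s$ is at least 1 and is $\mathcal G_{i-1}$-measurable. By (4.16), $\prod X_s\le(6\cdot2^H)^{t_i}$ on $F$. So on $F$, at most $t_i/(1-\eta)\le(1+3\eta)t_i$ of the $X_s$ exceed $(6\cdot2^H)^{1-\eta}$. The others form a proportion at least $\eta/3$ of the blocks. Hence, for some fixed $s$, the event
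$$F'=F\cap\{X_s\le(6\cdot2^H)^{1-\eta}\}$$
has $Q_D(F')\ge\eta Q_D(F)/3$. By (4.14) and (4.16), $Q_{D^{(s-1)}}(F')\ge e^{-1/2}Q_D(F')\ge c$.

For $j\in\mathcal B_s$, (4.13) and monotonicity give $2^H\Gamma_j(V_i,D^{(s-1)})\le X_s$. Thus, on $F'$,
$$\sum_{j\in\mathcal B_s}\Gamma_j(V_i,D^{(s-1)})\le6L2^{-\eta H}=2^{-H_i}.$$
Write $\mathcal B_s=(y',y'+\ell_i]$. The variances added in $D^{(s-1)}$ lie at levels $j\le y'-H-6$, so they contribute at most $2^{y'/2}/2$ to the middle sum in (4.15). The earlier ones contribute at most $2^{y/2}\le2^{y'/2}/2$. Therefore $(D^{(s-1)},\mathcal B_s,F')$ is the required window, and the induction is complete.

Apply Lemma 4.3 to the last window, with $M=M_R$. By part (ii), at most $(1+3\eta)t_R$ indices are visible on $F$. So for some fixed $s$ we have $Q_D(F,\ s\text{ is not visible})\ge\eta Q_D(F)/3$. Also $u=o(L)$, so that $j_M+\kappa u\le\ell_0+\kappa u\le L-C_1$. Part (iii) gives $\Lambda\ge c2^u$.

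Together with (4.10), this shows that $\Lambda_n(k,R)\ge c\max(L,2^u)$. Letting $\eta\to0$ proves the lower bound in (3.1).

Finally, apply (3.1) with $k=\lfloor(1-\delta)k_n^*\rfloor$. It gives $\log\Lambda_n(k,R)\sim(1-\delta)^{-R}\log\log n$, and $(1-\delta)^{-R}>1+\delta$. Monotonicity in $k$ gives the remaining assertion. □
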